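# INCOMPLETE PREFERENCES WITHOUT BEST AND WORST CONSEQUENCES

Claude

*Autonomous unpublished manuscript*

Nau characterized the incomplete preferences that are represented by sets of probability/utility pairs, assuming finitely many states, finitely many consequences, and a best and a worst consequence. This paper removes all three assumptions. On arbitrary spaces, such a representation exists exactly when the preference is a quasi order that satisfies independence and includes every exchange that preferred trades can replicate in the long run. An axiom of this kind is unavoidable: already for two states and five consequences, no finitely refutable axioms characterize the representation, even together with continuity. If preferences are bounded by a countable family of trades, however, a single special case of Nau's axiom suffices on arbitrary spaces.

**1. Introduction.** A decision maker who is unsure of both her beliefs and her values can be modeled by a set of probability/utility pairs $(p,u)$. She weakly prefers one horse lottery [3] to another when every pair gives it at least as much expected utility. Products of probabilities and utilities do not form a convex set, so a separation argument alone does not identify the preferences of this form. Earlier work falls into four groups.

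1. Following Seidenfeld, Schervish and Kadane [16], Nau [12, Theorem 4] obtained a characterization from a strong state-independence axiom, A6\*. His state and consequence spaces are finite, and there are best and worst consequences. He conjectured an extension to compact spaces under regularity conditions.
2. Galaabaatar and Karni [7] used a simpler dominance axiom for strict preferences with best and worst acts, and Riella [15] treated weak preferences. Both characterizations have finitely many consequences. Ok, Ortoleva and Riella [13] studied the cases in which only beliefs or only tastes are imprecise.
3. Zaffalon and Miranda [17] allow arbitrary states, with finitely many consequences and a worst outcome. Hara and Riella [8] axiomatize the model for a compact metric space of consequences. (I have not been able to consult the full text of [8], and claim no priority for results confined to that setting.)
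4. When no factorization into probability and utility is required, more is known. See Dubra, Maccheroni and Ok [6] for compact spaces and McCarthy, Mikkola and Thomas [11] for general mixture spaces.

The main result here, Theorem 4, is a necessary and sufficient condition with no assumption of finiteness, compactness or boundedness of the order. To my knowledge it is the first at this level of generality. It replaces both continuity and A6\* by one *replication* axiom, which concerns repeated trading and involves no probabilities on the states. The other theorems examine when a simpler axiom will do.

Section 2 sets out the framework. Section 3 shows that one special case of A6\* suffices on arbitrary spaces under a countable boundedness condition, and confirms Nau's conjecture under uniform continuity. Section 4 shows that these two conditions cannot be omitted. Section 5 shows that without bounds no finitely refutable axioms suffice, and then gives the main theorem. Section 6 is a discussion, and the Appendix contains the proofs.

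**2. Lotteries and trades.** Let $S$ be a nonempty set of states and $\mathcal P$ a nonempty convex set of probability distributions on a set $C$ of consequences. The *lotteries* form a nonempty convex set of maps $\mathbf X:S\to\mathcal P$. Two vector spaces specify the kind of representation sought:

- a space $\mathcal U$ of affine functions on $\mathcal P$, the *utilities*;
- a space $\mathcal F$ of bounded real functions on $S$ that contains the constants and every $u\circ\mathbf X$.

A *probability* is a positive linear functional $p$ on $\mathcal F$ with $p(1)=1$. A *pair* $(p,u)$ evaluates lotteries by
$$U_{p,u}(\mathbf X)=p(u\circ\mathbf X).$$
It *agrees* with a relation $\succsim$ if $\mathbf X\succsim\mathbf Y$ implies $U_{p,u}(\mathbf X)\ge U_{p,u}(\mathbf Y)$. A set of pairs *represents* $\succsim$ if $\mathbf X\succsim\mathbf Y$ holds exactly when this inequality holds for all its members.

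Theorem 4 applies to every such setting. Three are of particular interest.

*The simple setting.* Here $S$ has an algebra of events, $\mathcal P$ is arbitrary, and the lotteries are the measurable maps with finitely many values. All affine functions are utilities, $\mathcal F$ consists of the simple functions, and probabilities are finitely additive. If $\mathcal P$ consists of the finitely supported distributions, utilities are expectations of arbitrary, possibly unbounded, functions on $C$. Finite $S$ and $C$ give the setting of [12].

*The measurable setting.* Here $S$ has a $\sigma$-algebra, $C$ is compact metric, and $\mathcal P$ consists of all Borel distributions with the weak topology. Lotteries are all measurable maps, utilities are expectations of continuous functions, and $\mathcal F$ consists of the bounded measurable functions.

*The continuous setting.* This is the same, except that $S$ is compact metric and both the lotteries and the members of $\mathcal F$ are continuous. Probabilities are then countably additive, by the Riesz theorem.

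Two axioms are assumed throughout.

A1 (*Quasi order*) $\succsim$ is reflexive and transitive.

A2 (*Independence*) For every $\mathbf Z$ and $\alpha\in(0,1)$, $\mathbf X\succsim\mathbf Y$ if and only if $\alpha\mathbf X+(1-\alpha)\mathbf Z\succsim\alpha\mathbf Y+(1-\alpha)\mathbf Z$.

Let $\mathcal B$ be the vector space of *directions* $\kappa(\mathbf X-\mathbf Y)$, $\kappa\ge0$. Let $\mathcal L$ be the vector space of all $\kappa(P-Q)$ with $P,Q\in\mathcal P$ and $\kappa\geq0$. Each $u$ acts linearly on $\mathcal L$, and each $U_{p,u}$ acts linearly on $\mathcal B$. An element $x\in\mathcal L$ is identified with a constant direction, and $\mathbf Ex$ equals $x$ on the event $\mathbf E$ and zero elsewhere.

DEFINITION. A *trade* is a direction $\kappa(\mathbf X-\mathbf Y)$ with $\kappa\ge0$ and $\mathbf X\succsim\mathbf Y$. The set of trades is $\mathcal B^*$.

As usual [6, 12], A1 and A2 imply that $\mathcal B^*$ is a convex cone and that
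$$\mathbf X\succsim\mathbf Y\iff\mathbf X-\mathbf Y\in\mathcal B^*.$$

Nau's remaining axioms are as follows. A3 says that $\succsim$ is preserved under limits. A4 and A5 say that there are a best consequence $1$ and a worst consequence $0$, and that they are not indifferent. Let $\mathbf H_{\mathbf E}$ yield $1$ on $\mathbf E$ and $0$ elsewhere, and let $\mathbf H_\lambda$ yield $1$ with chance $\lambda$ and $0$ otherwise. In terms of trades, the last axiom reads:

A6\* (*Strong state-independence*) If $\mathbf B$ and $\mathbf B+\mathbf Ex$ are trades, $\mathbf H_{\mathbf E}\succsim\mathbf H_\lambda$ and $\mathbf H_\mu\succsim\mathbf H_{\mathbf F}$, with $\lambda,\mu\in(0,1]$, then $\mathbf B+(\lambda/\mu)\mathbf Fx$ is a trade.

**3. State-independence under countable bounds.** The following axioms weaken A3, A4 and A6\*, and none mentions a best or worst consequence.

A3′ (*Mixture continuity*) Every set $\{\alpha\in[0,1]:\alpha\mathbf X+(1-\alpha)\mathbf X'\succsim\alpha\mathbf Y+(1-\alpha)\mathbf Y'\}$ is closed.

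A4′ (*Countable bounds*) There is a sequence of preferences $\mathbf X_n\succsim\mathbf Y_n$ such that, for all constant $\mathbf X,\mathbf Y$, some $n$ and $\alpha\in(0,1)$ satisfy
$$\alpha\mathbf X+(1-\alpha)\mathbf X_n\succsim\alpha\mathbf Y+(1-\alpha)\mathbf Y_n.$$

A6′ (*Restriction to events*) If $x$ is constant and both $\mathbf B$ and $\mathbf B+x$ are trades, then $\mathbf B+\mathbf Ex$ is a trade for every event $\mathbf E$.

A6′ is the case of A6\* in which the first event is $S$ and $\lambda=\mu=1$. It says that if a trade remains acceptable when a fixed amendment is always made, then it remains acceptable when the amendment is made only on an event.

A4′ is modeled on the countable domination axiom of [11], but it bounds all constant directions rather than only the preferred ones. It follows from A4 in the finite case. It also holds for every monotone preference over finitely supported distributions on $\mathbb R^m$: let $\mathbf X_n$ and $\mathbf Y_n$ yield $(n,\dots,n)$ and $(-n,\dots,-n)$. The bounding lotteries need not be constant. For example, A4′ holds for the unanimity of two pairs with different probabilities and opposite nonconstant utilities, where no consequence is strictly better than any other.

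THEOREM 1. *In the simple setting, suppose that $\succsim$ satisfies* A4′. *Then it satisfies* A1, A2, A3′ *and* A6′ *if and only if it is represented by a set of probability/utility pairs.*

This contains the representation in [12, Theorem 4]. Under A4 and A5 one discards the constant utilities, scales the others so that $u(0)=0$ and $u(1)=1$, and takes the convex hull.

The proof also reaches lotteries with infinitely many values. In the measurable setting, let $\|\cdot\|$ be the bounded-Lipschitz norm, which metrizes weak convergence on $\mathcal P$.

A4″ (*Uniform continuity*) There is a trade $\mathbf D$ such that, for each $\varepsilon>0$, some $\delta>0$ makes $\mathbf X-\mathbf Y+\varepsilon\mathbf D$ a trade whenever $\sup_s\|\mathbf X(s)-\mathbf Y(s)\|\le\delta$.

COROLLARY. *In the measurable setting,* A1, A2, A3′, A4″ *and* A6′ *imply representation by pairs with continuous utilities. Suppose also that, whenever $\mathbf E_n\downarrow\varnothing$, $x\in\mathcal L$ and $\varepsilon>0$, the direction $\mathbf E_nx+\varepsilon\mathbf D$ is a trade for all large $n$. Then the probabilities can be taken countably additive.*

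**4. Infinitely many consequences: two examples.** Let $S=\{1,2\}$. Suppose that a map $\varphi$ assigns to each consequence a function of an index $t\in[0,1]$, and write $\bar P=\int\varphi\,dP$. Define
$$W(\mathbf X)(t)=t\,\overline{\mathbf X(1)}(t)+(1-t)\,\overline{\mathbf X(2)}(t),$$
and let
$$\mathbf X\succsim\mathbf Y\iff W(\mathbf X)\ge W(\mathbf Y)\ \text{ almost everywhere.}\tag{4.1}$$
This is the unanimity of a continuum of experts, none of whom matters individually. Two choices of $\varphi$ give the following.

THEOREM 2. *Let there be two states.*

(i) *There is a nontrivial relation in the simple setting that satisfies* A1, A2, A3′ *and* A6′, *under which any two constant lotteries have a common upper bound and a common lower bound, but with which only constant utilities agree.*

(ii) *There is a relation on all Borel lotteries with $C=[0,1]$ that satisfies* A1–A5 *and* A6\*, *with* A3 *referring to weak convergence, but that has no agreeing pair whose utility is the expectation of a nonconstant bounded Borel function.*

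By (i), the sequence in A4′ cannot be replaced by an arbitrary family. By (ii), Nau's conjecture fails without an added regularity condition, even if discontinuous utilities are allowed. Theorem 1 does represent the relation in (ii), but by affine functions that are not Borel expectations.

**5. The need for replication.** The obstacle to dropping A4 altogether is already present in finite spaces. Let $S=\{1,2\}$ and $C=\{0,1,2,3,4\}$. A direction is determined by the masses $a_c$ and $b_c$ that it assigns to $c=1,\dots,4$ in states 1 and 2, respectively. Let $\mathbf X\succsim\mathbf Y$ mean that $\mathbf X-\mathbf Y$ lies in the closed convex cone
$$a_1=a_2=0,\qquad a_3+b_1\ge0,\qquad b_2\xi^2+b_3\xi\eta+b_4\eta^2\ge0\quad\text{for all }\xi,\eta\in\mathbb R.\tag{5.1}$$

Call an axiom *finitely refutable* if every violation is witnessed on a finite set of lotteries, in the sense that every relation with the same restriction to that set also violates the axiom. Examples in the finite setting are A1, A2, A6′ and the weak-preference form of the dominance axiom of [7].

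THEOREM 3. *The relation* (5.1) *satisfies* A1–A3 *and is not represented by any set of pairs. Yet on each finite set of lotteries it coincides with a relation that is so represented. Consequently no collection of finitely refutable axioms, together with* A3, *characterizes representation by pairs.*

In particular, best and worst consequences are a real restriction in Nau's theorem. They cannot be adjoined to this example so that his axioms hold and the original comparisons and noncomparisons are unchanged.

The right axiom must therefore combine state-independence with a passage to the limit. Imagine that the state is drawn $n$ times, by an unspecified mechanism, and that the decision maker selects one trade before each draw.

DEFINITIONS. Let $\mathcal K\subset\mathcal B$ be a convex cone containing zero.

(i) A *plan from $\mathcal K$* consists of a length $n$ and, for each $k\le n$, a choice $\mathbf B_k\in\mathcal K$ depending on $s_1,\dots,s_{k-1}$. Only finitely many members of $\mathcal K$ may be used.

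(ii) Its *discrepancy* from a direction $\mathbf B$ is
$$\Delta(s_1,\dots,s_n)=\frac1n\sum_{k=1}^n\bigl(\mathbf B_k(s_k)-\mathbf B(s_k)\bigr)\in\mathcal L.$$

(iii) $\mathbf B$ is *replicable from $\mathcal K$* if, for all $u_1,\dots,u_d\in\mathcal U$ and $\varepsilon>0$, some plan has $|u_i(\Delta)|\le\varepsilon$ for every $i$ and every sequence of states.

The functions $u_i$ only specify a topology and need not agree with $\succsim$. For finite $C$, the definition says that $\Delta$ can be made uniformly small in total variation. The average in (ii) corresponds to playing out one round, chosen by a fair lottery.

A7 (*Replication*) If $\mathbf X-\mathbf Y$ is replicable from $\mathcal B^*$, then $\mathbf X\succsim\mathbf Y$.

Thus an exchange must be accepted if its average effect on the chances of the consequences can be reproduced arbitrarily closely by acceptable trades, whatever states occur.

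A6′ arises from a plan with one period of memory. Suppose that $\mathbf B$ and $\mathbf B+x$ are trades. Use $\mathbf B+x$ if the previous state was in $\mathbf E$, and use $\mathbf B$ otherwise, including in the first round. The discrepancy from $\mathbf B+\mathbf Ex$ telescopes to $-\mathbf E(s_n)x/n$.

THEOREM 4. *In any setting of Section 2, $\succsim$ satisfies* A1, A2 *and* A7 *if and only if it is represented by a set of probability/utility pairs.*

*More precisely, let $\{\mathbf X_j\succsim\mathbf Y_j\}$ be any collection of preferences, and let $\mathcal K$ be the convex cone generated by the $\mathbf X_j-\mathbf Y_j$. For all $\mathbf B\in\mathcal B$ and $u_1,\dots,u_d\in\mathcal U$,*
$$\inf_{\text{plans from }\mathcal K}\ \sup_{s_1,\dots,s_n}\ \max_i|u_i(\Delta)|\;=\;\sup_{(p,u)}\,\bigl[-U_{p,u}(\mathbf B)\bigr],\tag{5.2}$$
*where the right side ranges over the pairs that agree with the collection and have $u=\sum_iz_iu_i$ with $\sum_i|z_i|\le1$.*

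*In particular, the least relation that contains the collection and satisfies the three axioms is the unanimity of all agreeing pairs. It holds between $\mathbf X$ and $\mathbf Y$ exactly when $\mathbf X-\mathbf Y$ is replicable from $\mathcal K$.*

**6. Discussion.** Nau asked for a direct postulate that yields the preferences otherwise obtained by indirect reasoning. A7 is such a postulate without finiteness or best and worst consequences, and one application of it yields all the implications of a given set of preferences. Equation (5.2) also measures how far an exchange is from being implied: the least replication error equals the greatest expected loss under an agreeing pair.

Under countable bounds, Theorems 1 and 4 show that continuity and plans with one period of memory already generate everything. Theorem 3 shows that this fails in general. The existence of a best and a worst consequence is thus what allows A6\* to stand in for replication.

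Theorem 4 gives countably additive probabilities in the continuous setting, but only finitely additive ones in the measurable setting. There the Corollary gives a sufficient condition for countable additivity, and a necessary and sufficient one is not obtained here.

## APPENDIX

PROOF OF THEOREM 1. A represented relation clearly satisfies A1, A2 and A3′. It satisfies A6′ because, for each pair,
$$U_{p,u}(\mathbf B+\mathbf Ex)=(1-p(\mathbf E))\,U_{p,u}(\mathbf B)+p(\mathbf E)\,U_{p,u}(\mathbf B+x).$$

For the converse, two facts are needed.

(a) *If $\mathbf B+\varepsilon\mathbf D\in\mathcal B^*$ for all $\varepsilon>0$, then $\mathbf B\in\mathcal B^*$.* Write $\mathbf B$ and $\mathbf D$ as positive multiples of differences of lotteries and apply A3′.

(b) *There are trades $\mathbf D_1,\mathbf D_2,\dots$ such that every direction becomes a trade on adding some finite nonnegative combination of them.* Put $\mathbf D_n=\mathbf X_n-\mathbf Y_n$. By A4′, each constant $x$ has $\kappa\mathbf D_n+x\in\mathcal B^*$ for some $\kappa>0$ and $n$. By A6′, also $\kappa\mathbf D_n+\mathbf Ex\in\mathcal B^*$. Every direction is a finite sum of terms $\mathbf Ex$.

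Call a linear functional on $\mathcal B$ *positive* if it is nonnegative on $\mathcal B^*$. Fix $\mathbf B_0\notin\mathcal B^*$. It suffices to find an agreeing pair that is negative at $\mathbf B_0$. Step 1 below uses Choquet's method of caps [14], and Step 2 uses a property of indecomposable functionals that goes back to Hayes [9]. Both are proved in full.

*Step 1: a separating functional on an extreme ray.* By (a), numbers $\varepsilon_j>0$ can be chosen recursively so that $\mathbf G_n=\sum_{j\le n}\varepsilon_j\mathbf D_j$ satisfies $\mathbf B_0+\mathbf G_n\notin\mathcal B^*$ for every $n$. Define
$$\rho(\mathbf B)=\inf\{t\ge0:t\mathbf G_n-\mathbf B\in\mathcal B^*\text{ for some }n\}.$$
This is finite by (b), and it is sublinear because $\mathbf G_{n+1}-\mathbf G_n\in\mathcal B^*$. The choice of the $\varepsilon_j$ gives $\rho(-\mathbf B_0)\ge1$.

For positive $v$, put $h(v)=\sup_nv(\mathbf G_n)=\sum_j\varepsilon_jv(\mathbf D_j)$. The function $h$ is additive and positively homogeneous, and by (b) it vanishes only at zero. The definition of $\rho$ gives
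$$Q:=\{v\text{ linear}:v\le\rho\}=\{v\text{ positive}:h(v)\le1\}.$$
By Tychonoff's theorem, $Q$ is compact and convex under pointwise convergence. By the Hahn–Banach theorem, some member of $Q$ is negative at $\mathbf B_0$. By the Krein–Milman theorem, some extreme point $v$ of $Q$ is negative there. Since $v\ne0$, extremality forces $h(v)=1$.

Suppose that $w$ and $v-w$ are positive and nonzero. Then $v$ is a convex combination of $w/h(w)$ and $(v-w)/h(v-w)$, both in $Q$, so $w=h(w)v$. Hence
$$w\text{ and }v-w\text{ positive}\ \Longrightarrow\ w=\theta v\text{ for some }\theta\in[0,1].\tag{A.1}$$

*Step 2: if $x$ is constant and $v(x)\ge0$, then $v(\mathbf Ex)\ge0$ for every $\mathbf E$.* Define
$$\sigma(\mathbf A)=\inf\{v(\mathbf B):\mathbf B\in\mathcal B^*,\ \mathbf B-\mathbf A\in\mathcal B^*\}.$$
This is nonnegative and sublinear, and it is finite by (b). By Hahn–Banach there is a linear $w\le\sigma$ with $w(-x)=\sigma(-x)$. For a trade $\mathbf A$, we have $\sigma(-\mathbf A)=0$ and $\sigma(\mathbf A)\le v(\mathbf A)$. Hence $w$ and $v-w$ are positive, and (A.1) gives
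$$\sigma(-x)=-\theta v(x)\le0.$$
So for each $\varepsilon>0$ there is a trade $\mathbf B$ such that $\mathbf B+x$ is a trade and $v(\mathbf B)<\varepsilon$. By A6′, $\mathbf B+\mathbf Ex$ is a trade, whence $v(\mathbf Ex)>-\varepsilon$.

*Step 3: factorization.* Let $u$ be the restriction of $v$ to $\mathcal L$. It is induced by the affine function $P\mapsto v(P-P_0)$, for any fixed $P_0\in\mathcal P$. Applying Step 2 to $\pm x$ shows that $x\mapsto v(\mathbf Ex)$ vanishes on the kernel of $u$. If $u=0$, then $v$ vanishes on every $\mathbf Ex$ and so on $\mathcal B$, which is false. Therefore $u\neq0$ and
$$v(\mathbf Ex)=p(\mathbf E)u(x)$$
for unique numbers $p(\mathbf E)$. These are nonnegative by Step 2, finitely additive by linearity, and satisfy $p(S)=1$. Thus $v=U_{p,u}$. $\square$

PROOF OF THE COROLLARY. Since $\mathbf X-\mathbf Y=N(\mathbf X_N-\mathbf Y)$ with $\mathbf X_N=\mathbf Y+(\mathbf X-\mathbf Y)/N$, every direction is a multiple of a difference of uniformly close lotteries. So A4″ gives (b) on all of $\mathcal B$, with $\mathbf D_n=\mathbf D$. Steps 1 and 2 apply unchanged and produce a positive $v$ with $v(\mathbf B_0)<0$.

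By A4″, $|v(\mathbf X-\mathbf Y)|\le\varepsilon v(\mathbf D)$ whenever $\mathbf X$ and $\mathbf Y$ are uniformly $\delta$-close. As $\mathcal P$ is compact, every lottery is a uniform limit of simple ones. Hence $v$ is determined by its values on simple directions, and is not zero on all of them. Step 3 now gives $v=U_{p,u}$ on simple directions, with $u\ne0$.

The same estimate shows that $u$ is continuous on $\mathcal P$. Since finitely supported distributions are dense, $u$ is the expectation of a continuous function. Uniform approximation extends $v=U_{p,u}$ to all directions.

Under the last hypothesis, choose $x$ with $u(x)=-1$. Then $p(\mathbf E_n)\le\varepsilon v(\mathbf D)$ for large $n$, so $p$ is countably additive. $\square$

PROOF OF THEOREM 2. For (i), let $C=L^1[0,1]$, let $\varphi$ be the identity, and use finitely supported distributions.

For (ii), let $Z=\{f\in L^\infty[0,1]:0\le f\le1\}$, which is convex, compact and metrizable in the weak\* topology. It is therefore a continuous image of a Cantor set in $[1/3,2/3]$. Extend such a map by $\varphi(0)=0$, $\varphi(1)=1$ and linear interpolation across the gaps. This gives a continuous surjection $\varphi:[0,1]\to Z$. Interpret $\bar P$ as a weak\* integral.

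In both cases (4.1) is nontrivial and satisfies A1, A2 and A3′. It satisfies A6′ because $W(\mathbf B+\mathbf Ex)$ lies almost everywhere between $W(\mathbf B)$ and $W(\mathbf B+x)$. In (i), the consequences $\bar P\vee\bar Q$ and $\bar P\wedge\bar Q$ bound the constant lotteries $P$ and $Q$.

In (ii), A3 holds because $P\mapsto\bar P$ is continuous and the positive cone of $L^\infty$ is weak\* closed. A4 and A5 hold because $0\le\bar P\le1$, which also gives A4′. By Theorem 1, the relation is represented by pairs with affine utilities, which can be normalized to equal $0$ and $1$ at the consequences $0$ and $1$. Under the hypotheses of A6\*, each such pair has $(\lambda/\mu)p(\mathbf F)\le p(\mathbf E)$. So $U_{p,u}(\mathbf B+(\lambda/\mu)\mathbf Fx)$ lies between $U_{p,u}(\mathbf B)$ and $U_{p,u}(\mathbf B+\mathbf Ex)$, and A6\* holds.

Now let $(p,u)$ agree with $\succsim$, and let $\tau$ be the probability of state 1. The map $x\mapsto\bar x$ takes $\mathcal L$ onto $L^1$ in (i) and onto $L^\infty$ in (ii). Since $\bar x\ge0$ implies $u(x)\ge0$, we have $u(x)=\ell(\bar x)$ for a positive linear functional $\ell$ on that space.

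For any $f$ in the space, choose a direction $\mathbf B$ with $\overline{\mathbf B(1)}=(1-t)f$ and $\overline{\mathbf B(2)}=-tf$. Then $W(\mathbf B)=0$, so $\pm\mathbf B$ are trades and
$$0=U_{p,u}(\mathbf B)=\ell\bigl((\tau-t)f\bigr).$$
Thus $\ell$ annihilates every function that vanishes near $\tau$. In (i) these functions are dense, and every positive linear functional on a Banach lattice is continuous [2]. Hence $\ell=0$.

In (ii), suppose that $u$ is the expectation of a bounded Borel function, also written $u$. The rest is a classical Baire category argument. For $A\subset\mathbb N=\{0,1,\dots\}$, let $f_A$ be the indicator of
$$\bigcup_{n\in A}\{t\in[0,1]:2^{-n-1}<|t-\tau|\le2^{-n}\},$$
and put $m(A)=\ell(f_A)$. Then $m$ is finitely additive, vanishes on finite sets, and has $m(\mathbb N)=\ell(1)$.

The map $A\mapsto f_A$ is continuous from $2^{\mathbb N}$ to $Z$. The set $\{A:m(A)>r\}$ is the preimage under this map of $\varphi(\{c:u(c)-u(0)>r\})$. It is therefore analytic, and so has the Baire property [10]. It is also invariant under finite changes of $A$, so by the topological zero–one law [10, Theorem 8.47] it is meager or comeager. Letting $r$ range over the rationals shows that $m$ equals a constant $\gamma$ on a comeager set.

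For $j=2,3$, regard $j^{\mathbb N}$ as the space of partitions of $\mathbb N$ into $j$ labeled parts. Each part is a continuous open function of the partition, so some partition has all its parts in that comeager set. Hence $\ell(1)=2\gamma=3\gamma$, which gives $\ell(1)=0$. Positivity then gives $\ell=0$, so $u$ is constant. $\square$

PROOF OF THEOREM 3. The cone (5.1) is closed and convex, which gives A1–A3. Normalize utilities by $u_0=0$, so that
$$U_{p,u}(\mathbf B)=p_1\sum_ca_cu_c+p_2\sum_cb_cu_c.$$
The following directions are trades, with unlisted coordinates equal to zero:
$$a_4=\pm1;\qquad(a_3,b_1)=\pm(1,-1);\qquad(b_2,b_3,b_4)=(1,2r,r^2),\quad r\in\mathbb R.$$
Every agreeing pair therefore satisfies
$$p_1u_4=0,\qquad p_1u_3=p_2u_1,\qquad p_2(u_2+2ru_3+r^2u_4)\ge0\quad\text{for all }r.$$
If $p_2u_1\ne0$, the first two conditions give $p_1,p_2>0$, $u_4=0$ and $u_3\ne0$, contradicting the third. So $p_2u_1=0$. The direction whose only nonzero coordinate is $b_1=-1$ thus has value zero under every agreeing pair, but it is not a trade. Hence there is no representation.

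Next let $T$ be a finite set of trades and let $\mathbf B$ violate (5.1). We find a pair that is nonnegative on $T$ and negative at $\mathbf B$.

- If $a_c\ne0$ for $c=1$ or $2$, take $p_1=1$ and let $u$ be the indicator of $c$, with the appropriate sign.
- If the quadratic form of $\mathbf B$ is negative at $(\xi,\eta)$, take $p_2=1$ and $(u_1,\dots,u_4)=(0,\xi^2,\xi\eta,\eta^2)$.
- Otherwise $\mathbf B$ has $a_1=a_2=0$ and $a_3+b_1<0$. Take $p=(1,t)/(1+t)$ and $(u_1,\dots,u_4)=(1/t,y,1,0)$, with $t>0$.

In the last case, on directions with $a_1=a_2=0$,
$$(1+t)U_{p,u}=a_3+b_1+t(yb_2+b_3).$$
Each trade has either $b_2>0$ or $b_2=b_3=0$. So one large $y$ makes $yb_2+b_3\ge0$ throughout $T$, and the pair is then nonnegative on $T$ for every $t>0$. For small $t$ it is negative at $\mathbf B$.

Given a finite set of lotteries, let $T$ consist of the differences $\mathbf X-\mathbf Y$ with $\mathbf X\succsim\mathbf Y$ in that set. Choose one pair as above for each comparison in the set that fails. The unanimity of these pairs coincides with $\succsim$ on the set.

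Finally, suppose that a finitely refutable axiom holds for all represented relations. If (5.1) violated it, so would a represented relation with the same restriction to a witnessing set. Thus (5.1) satisfies every such axiom, as well as A3. $\square$

PROOF OF THEOREM 4. The proof of (5.2) follows the method of Blackwell's approachability theorem [4], with the plan constructed by exponential weighting as in [1, 5]. Write $u_z=\sum_iz_iu_i$ and $Z=\{z\in\mathbb R^d:\sum_i|z_i|\le1\}$. Let $\gamma$ be the right side of (5.2). It is finite because the functions $u_i\circ\mathbf B$ are bounded, and nonnegative because $z=0$ is allowed. Fix $\varepsilon>0$.

*Step 1: the lower bound.* Take any plan and any agreeing pair $(p,u_z)$ with $z\in Z$. Once $s_1,\dots,s_{k-1}$ are fixed, so is $\mathbf B_k\in\mathcal K$, and
$$\sup_su_z\bigl(\mathbf B_k(s)-\mathbf B(s)\bigr)\ge U_{p,u_z}(\mathbf B_k-\mathbf B)\ge-U_{p,u_z}(\mathbf B).$$
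Choose each $s_k$ to come within $\varepsilon$ of this supremum. Along the resulting sequence,
$$\max_i|u_i(\Delta)|\ge u_z(\Delta)\ge-U_{p,u_z}(\mathbf B)-\varepsilon.$$
So the left side of (5.2) is at least $\gamma$.

*Step 2: one trade for each utility.* For every $z\in Z$ there is $\mathbf A\in\mathcal K$ with
$$\sup_su_z\bigl(\mathbf A(s)-\mathbf B(s)\bigr)<\gamma+\varepsilon.\tag{A.2}$$
Suppose not. Then the convex set $\{u_z\circ(\mathbf A-\mathbf B):\mathbf A\in\mathcal K\}$ is disjoint from the convex set $G=\{g\in\mathcal F:\sup g<\gamma+\varepsilon\}$, which is open in the supremum norm. Separate them by a nonzero continuous linear functional $p$ that is smaller on $G$.

Since $G$ is closed under subtraction of nonnegative functions, $p$ is positive. Hence $p(1)>0$, and we may take $p(1)=1$. Since $G$ contains all constants below $\gamma+\varepsilon$,
$$U_{p,u_z}(\mathbf A)-U_{p,u_z}(\mathbf B)\ge\gamma+\varepsilon\qquad\text{for all }\mathbf A\in\mathcal K.$$
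Scaling $\mathbf A$ shows that $(p,u_z)$ agrees with the collection. Taking $\mathbf A=0$ then contradicts the definition of $\gamma$.

For fixed $\mathbf A$, the left side of (A.2) is continuous in $z$. As $Z$ is compact, there is a finite set $J\subset\mathcal K$ that contains a solution of (A.2) for every $z\in Z$. Let $M\ge1$ bound $|u_i(\mathbf A(s)-\mathbf B(s))|$ over all $i$, $s$ and $\mathbf A\in J$.

*Step 3: the plan.* Fix $0<\eta\le1/M$. For the $2d$ indices $j=(i,\pm)$, define recursively
$$r_k(j)=\pm u_i\bigl(\mathbf B_k(s_k)-\mathbf B(s_k)\bigr),\qquad R_k=\sum_{l\le k}r_l,\qquad\Phi_k=\sum_je^{\eta R_k(j)},$$
with $R_0=0$. In round $k$, put $w(j)=e^{\eta R_{k-1}(j)}/\Phi_{k-1}$ and $z_i=w(i,+)-w(i,-)$, so that $z\in Z$. Let $\mathbf B_k$ be the first member of $J$, in a fixed order, that satisfies (A.2) for this $z$. This choice depends only on $s_1,\dots,s_{k-1}$.

Whatever $s_k$ occurs, $\sum_jw(j)r_k(j)<\gamma+\varepsilon$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
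$$\frac{\Phi_k}{\Phi_{k-1}}\le1+\eta(\gamma+\varepsilon)+\eta^2M^2\le e^{\eta(\gamma+\varepsilon)+\eta^2M^2}.$$
As $\Phi_0=2d$, every sequence of states satisfies
$$\max_i|u_i(\Delta)|=\frac1n\max_jR_n(j)\le\gamma+\varepsilon+\eta M^2+\frac{\log(2d)}{\eta n}.$$
Taking $\eta$ small and then $n$ large makes this less than $\gamma+2\varepsilon$. This proves (5.2).

*Step 4: the representation.* By (5.2), $\mathbf B$ is replicable from $\mathcal K$ exactly when $\gamma=0$ for every finite family of utilities. Equivalently,
$$\mathbf B\text{ is replicable from }\mathcal K\iff U_{p,u}(\mathbf B)\ge0\text{ for every agreeing pair.}\tag{A.3}$$

Suppose that $\succsim$ satisfies A1, A2 and A7, and take the collection to be all of its preferences, so that $\mathcal K=\mathcal B^*$. If every agreeing pair ranks $\mathbf X$ weakly above $\mathbf Y$, then (A.3) and A7 give $\mathbf X\succsim\mathbf Y$. So the agreeing pairs represent $\succsim$.

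Conversely, a represented relation satisfies A1 and A2. Its representing pairs agree with it, so (A.3) gives A7.

For an arbitrary collection, the unanimity of the agreeing pairs therefore satisfies the three axioms, and by (A.3) it is given by replicability from $\mathcal K$. Any other relation that contains the collection and satisfies the axioms has $\mathcal K$ among its trades. By A7 it contains this unanimity relation. $\square$
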